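# The Adaptive Metropolis Algorithm Can Collapse without a Covariance Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive Metropolis algorithm learns its proposal covariance from its own trajectory. Its original convergence theorem covers every bounded density with bounded support, but requires adding a fixed multiple of the identity to the learned covariance. Vihola (2011a) asked whether the covariance can collapse when this term is dropped. We show that it can. In every dimension $d\ge 23$, we construct a continuous density on the unit ball for which, under every proposal scale and initial condition, the chain converges to a single point with positive probability. The learned covariance then tends to zero and the law of large numbers fails. The failure persists under a regularizer of order $n^{-1/(2d)}$ and, in higher dimensions, for densities of any prescribed finite smoothness.

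## 1. Introduction

Adaptive Markov chain Monte Carlo (MCMC) methods learn the parameters of a sampler while it runs, and are widely used in Bayesian learning. The basic example is the adaptive Metropolis (AM) algorithm of Haario et al. (2001). Given a target density $\pi$ on $\mathbb R^d$ and a scale $\theta>0$, it proposes

$$Y_{n+1}=X_n+\theta\,\Sigma_n^{1/2}Z_{n+1},\qquad \Sigma_n\doteq S_n+E_n,\tag{1}$$

where the $Z_n$ are independent standard Gaussian vectors and $E_n$ is a regularizer. It sets $X_{n+1}=Y_{n+1}$ with probability $\min\{1,\pi(Y_{n+1})/\pi(X_n)\}$, and $X_{n+1}=X_n$ otherwise. The sample mean and covariance are updated by

$$\begin{aligned}M_{n+1}&=M_n+\tfrac1{n+1}(X_{n+1}-M_n),\\ (n+1)S_{n+1}&=nS_n+\tfrac n{n+1}(X_{n+1}-M_n)(X_{n+1}-M_n)^\top .\end{aligned}\tag{2}$$

The stability of this recursion is delicate because the estimate controls its own data. A small $S_n$ produces small moves, which can make $S_n$ smaller still. Haario et al. (2001) prevent this by taking $E_n=\epsilon I$ with a fixed $\epsilon>0$. They prove a strong law of large numbers whenever $\pi$ is bounded and has bounded support.

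The regularizer breaks affine invariance, and a good $\epsilon$ depends on the covariance being learned. Vihola (2011a) therefore asked whether AM can collapse without it. He excluded collapse in dimension one when $\log\pi$ is uniformly continuous, and gave evidence that the algorithm stabilizes itself more generally. *We show that AM can collapse within the class of targets covered by the original theorem.*

The construction uses the covariance as a memory. The chain leaves a narrow peak, crosses a region of low density, and is caught at random by one of many small peaks. This relocation stretches the covariance into a needle pointing back toward the departure point. Along the needle, the chain sees the peak it occupies and one further peak, which lies on every possible needle. This common peak is heavier than any one small peak, so the chain moves there. It is also far lighter than the peak the chain started from. Repeating the cycle leads the chain into regions of vanishing mass.

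## 2. Main Results

**Assumption 1.** The recursion starts at some time $n_0\ge1$ from deterministic values with $\pi(X_{n_0})>0$, $M_{n_0}\in\mathbb R^d$, and $S_{n_0}$ positive definite.

Allowing $n_0>1$ lets us condition on a burn-in phase.

**Assumption 2.** The matrix $E_n$ is a positive semidefinite measurable function of the history. For some constant $C_0$, the bound $\|E_n\|\le C_0n^{-1/(2d)}$ holds along every path in the support of $\pi$.

The case $E_n=0$ is the unregularized algorithm. Section 5 gives other examples.

**Theorem 1.** *Let $m\ge0$ be an integer and let $d\ge23+18m$. There is a probability density $\pi\in C^m(\mathbb R^d)$, positive exactly on $\{0<\|x\|<1\}$, with the following property. For every $\theta>0$, under Assumptions 1 and 2,*

$$\mathbb P\big(X_n\to0\ \text{ and }\ S_n\to0\big)>0 .$$

We prove this in Section 4. On the event above, the average of any continuous function along the chain tends to its value at $0$. Hence the law of large numbers fails, and the law of $X_n$ does not converge to $\pi$.

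If the target may depend on the initial condition, collapse can be made almost certain.

**Theorem 2.** *Let $d\ge23+18m$, $E_n=0$ and $n_0=1$. For every $\theta,\eta>0$, every $X_1=M_1$ and every positive definite $S_1$, there is a compactly supported $C^m$ density, positive at $X_1$, for which $X_n$ converges and $S_n\to0$ with probability at least $1-\eta$.*

Appendix B.7 gives the additional argument.

## 3. Related Work

**Constrained adaptation.** Saksman and Vihola (2010) extend the strong law for regularized AM to super-exponential targets with regular contours. Andrieu and Moulines (2006) obtain stability through reprojection. Roberts and Rosenthal (2009) mix a fixed component into the proposal, and Vihola (2011a) proves that this prevents collapse under a mild condition. Theorem 1 shows that some safeguard is necessary at the generality of Haario et al. (2001).

**Unconstrained adaptation.** The closest work is Vihola (2011a). Besides the one-dimensional result above, it proves a strong law for the Laplace target and growth of $S_n$ for an improper flat target. Vihola (2011b) proves stability of an unconstrained sampler that adapts a single scale parameter. Our target vanishes at a point where narrow peaks accumulate, so it is consistent with these results.

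**Counterexamples.** Roberts and Rosenthal (2007) show that a poorly chosen adaptation rule can destroy ergodicity. Younes (1999) shows that stochastic approximation can diverge when the mixing of its noise deteriorates with the parameter; see also the two-state example in Andrieu et al. (2015). In our example, both the kernel family and the adaptation rule are the standard ones. Only the target is designed.

**Techniques.** We freeze the kernel over short blocks, as in Haario et al. (2001) and Roberts and Rosenthal (2007), and bound a spectral gap by the path method (Diaconis and Stroock, 1991). Using a recorded random outcome to move against equilibrium is the principle of Szilard's (1929) engine.

## 4. Proof of Theorem 1

Section 4.1 builds a step function $f$ in infinitely many stages. Sections 4.2 to 4.4 follow AM with unnormalized target $f$ through one stage. Section 4.5 smooths $f$ and concludes. The lemmas are proved in Appendix B.

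### 4.1 A Multiscale Target

Define

$$B_j\doteq2^j,\qquad A_j\doteq B_j^{100d},\qquad N_j\doteq(A_1\cdots A_{j-1})^9 .$$

There is one stage for each $j\ge j_0$, where $j_0$ is large in terms of $d$. We usually drop the index $j$ and mark objects of stage $j+1$ with a prime. Thus $A'\asymp A$ and $N'=A^9N$.

Constants $c,C>0$, and those implicit in $\mathcal O$ and $\asymp$, depend only on $d,m,\theta,C_0$. Estimates are for sufficiently large $j$. We call a quantity *negligible* if it is $\mathcal O(N^{-c})$. Since $\log N\asymp j^2$ and $\log A\asymp j$, a negligible quantity remains so after multiplication by any fixed power of $A$.

Each stage has its own affine coordinates, called frame $j$. In this frame, put

$$\gamma\doteq\frac{14}{d+2},\quad a\doteq A^{-1-\gamma},\quad D\doteq\frac{B^3}A,\quad o\doteq\frac{e_1}{AB}-De_d,\quad p\doteq o+a(e_1-e_d).$$

Let $\Gamma$ consist of the points $z$ with $z_d=1/2$ and $z_i\in\{0,D,\dots,(AB^{-7}-1)D\}$ for $i<d$. Then $|\Gamma|=(AB^{-7})^{d-1}$, and $0\le z_i\le B^{-4}$ for $i<d$. The stage has the following axis-parallel pieces.

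| Piece | Shape in frame $j$ | Relative height |
|---|---|---|
| source $P$ | cube centered at $0$, of volume $A^{-d-1}/N$ | $A^{d+1}N$ |
| gate $T$ | $[-A^{-2},A^{-2}]^d$ | $A^{d+1}$ |
| channel $G$ | $[-1,1]^{d-1}\times[-A^{-1},1]$ | $1$ |
| rooms $R_z$, $z\in\Gamma$ | equal cubes centered at the points $z$, of total volume $A^2/N$ | $A^2N$ |
| dock $K$ | cube centered at $o$, of volume $A^{2-d}/N$ | $A^6N$ |

The source, rooms and dock have negligible diameters. Actual heights are relative heights multiplied by a unit $\ell_j$, chosen so that the source has actual height

$$H_j\doteq N_j^{-(d-22)/9}.$$

Let $f_j(x)$ be the largest actual height of a piece of stage $j$ containing $x$, or zero if there is none. A move "into" a piece will mean a move to a point where that piece attains this maximum. Set $f\doteq\sum_{j\ge j_0}f_j$.

Consecutive frames are related by

$$x=p+\big(x_d'/8,\ x_1'/8,\ \dots,\ x_{d-2}'/8,\ A^{-2}x_{d-1}'\big).\tag{3}$$

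Let $V_j$ and $W_j$ be the sets given in frame $j$ by $[-2,2]^d$ and $[-B^2,B^2]^d$.

**Lemma 3.** *The following statements hold.*

1. *The pieces of stage $j$ lie in $V_j$, and both $(V_j)$ and $(W_j)$ are decreasing. In frame $j$, the set $W_{j+1}$ is at distance at least $a/2$ from every piece of stage $j$.*
2. *In frame $j$, the dock and all pieces of later stages lie in $\{x_d\le-D/2\}$.*
3. *In frame $j$ and units of $\ell_j$, the source $P'$ has height $A^{23}N$ and volume $\asymp A^{-d-12}/N$. The gate $T'$ has height $A^{14}$ and volume $\asymp A^{-2d-2}$. The channel $G'$ has height at most $1$.*
4. *All singular values of the map from frame $j$ to frame $j_0$ are $N_j^{-2/(9d)+o(1)}$.*

Thus the stages have disjoint supports, and the sets $W_j$ shrink to a point. We obtain the original coordinates by translating and scaling frame $j_0$ so that this point is the origin and $W_{j_0}$ lies in the open unit ball.

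Equations (1) and (2) keep their form under affine changes of coordinates. Sections 4.2 to 4.4 use frame $j$. By Assumption 2 and Lemma 3, for $t\ge N/B$ the matrix $E_t$ in this frame has norm at most $N^{-1/(18d)+o(1)}$, which is negligible.

### 4.2 Leaving the Source

For a point $u$, define

$$Q_t(u)\doteq tS_t+t(M_t-u)(M_t-u)^\top .$$

Stage $j$ begins at time $n=n_j\doteq N/B$. Its entry event is

$$\mathcal E_j\doteq\big\{X_n\in P,\quad nS_n\succeq NA^{-12}I,\quad Q_n(0)\preceq NA^{-9/2}I\big\}.$$

In the next three lemmas, "with high probability" means with conditional probability at least $1-C/B$, given the history at the start of that phase.

**Lemma 4.** *On $\mathcal E_j$, with high probability, the chain leaves $P$ at a time $\tau_1\in[N/B,NB]$, all proposals from time $n$ until then lie in $T$, and $Q_{\tau_1}(0)\preceq3NA^{-9/2}I$.*

### 4.3 Crossing the Channel

The chain mixes in the channel long before it finds a room. The search takes about $N/A^2$ steps, which makes the covariance roughly $A^{-2}I$.

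**Lemma 5.** *After the outcome in Lemma 4, with high probability, the chain stays in $G\setminus P$ and makes proposals only in $V_j$ until it enters a room $R_z$ at a time $\tau_2\le2NB$. Moreover,*

$$\tau_2S_{\tau_2}\succeq\frac{cN}{A^2B}I,\qquad Q_{\tau_2}(0)\preceq\frac{CNB}{A^2}I,\qquad\|M_{\tau_2}\|\le\frac{CB^2}{A^2}.\tag{4}$$

### 4.4 Following the Needle

While the chain waits in $R_z$, the covariance stretches in direction $z$. The dock comes within reach, but the other rooms do not. The source is also within reach, but its volume is too small to be hit. After the chain enters the dock, the covariance shrinks until $P'$ is found.

**Lemma 6.** *After the outcome in Lemma 5, with high probability, the only moves between pieces up to time $n_{j+1}$ are $R_z\to K\to P'$, all proposals in this phase lie in $W_j$, and $\mathcal E_{j+1}$ holds.*

Call a stage *successful* if the outcomes in Lemmas 4 to 6 all occur. Summing the failure probabilities gives

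$$\mathbb P(\text{all stages }k\ge j\text{ succeed}\mid\mathcal F_{n_j})\ge1-C2^{-j}\quad\text{on }\mathcal E_j,\tag{5}$$

where $\mathcal F_t$ is the history up to time $t$.

### 4.5 Smoothing and Completing the Proof

Let $U_j$ be the set of points within distance $N_j^{-3/2}$, in frame $j$, of the boundary of a piece of stage $j$.

**Lemma 7.** *If $d\ge23+18m$, there is a $C^m$ density $\pi$, depending only on $d$ and $m$ and positive exactly on the punctured open unit ball, with the following property. On $\mathcal E_j\cap\{X_{n_j}\notin U_j\}$, AM with target $\pi$ satisfies $X_t\to0$ with conditional probability at least $1-C2^{-j}$.*

**Lemma 8.** *For this target and any initial condition in Assumption 1, the event $\mathcal E_j\cap\{X_{n_j}\notin U_j\}$ has positive probability for all sufficiently large $j$.*

Taking $j$ large gives $\mathbb P(X_t\to0)>0$. On this event, in the original coordinates,

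$$S_t\preceq\frac1t\Big(Q_{n_0}(0)+\sum_{n_0<i\le t}X_iX_i^\top\Big)\to0 .$$

This proves Theorem 1. ∎

## 5. Applications in Adaptive MCMC

### 5.1 Standard Forms of the Algorithm

Haario et al. (2001) normalize the sample covariance by $n-1$. Setting $\epsilon=0$ in their algorithm amounts to $E_n=S_n/(n-1)$. Vihola (2011a), with weights $1/n$, uses (2) without the factor $n/(n+1)$. This amounts to

$$E_n=\frac1n\sum_{n_0\le k<n}\frac{(X_{k+1}-M_k)(X_{k+1}-M_k)^\top}{k+1}.$$

On a bounded support, both matrices are $\mathcal O(n^{-1}\log n)$, so Theorem 1 covers both versions.

One might instead let the regularizer vanish slowly, taking $E_n=n^{-\kappa}I$. For every $\kappa>0$, Theorem 1 applies once $d\ge\max\{23,1/(2\kappa)\}$. Thus no polynomially vanishing regularizer preserves the original theorem in all dimensions.

### 5.2 Local Perturbations of a Target

**Corollary 9.** *Let $d\ge23$ and $E_n=0$. The densities for which $\mathbb P(S_n\to0)>0$ under every scale and initial condition are dense in total variation among all densities.*

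*Proof.* The arguments for Lemmas 7 and 8 use the target only on $W_j$ for large $j$, and only up to a constant factor. Given any density, replace it on a small ball by a small multiple of $\pi$ translated to the center of that ball, and normalize. ∎

## 6. Conclusion

The covariance lower bound cannot be removed from the convergence theorem of Haario et al. (2001), even for continuous targets. Our example is highly multimodal and operates on very long time scales, so it concerns the scope of the guarantee and does not describe typical runs. We have not optimized the dimension $23$. Determining the smallest dimension in which a bounded, compactly supported target permits collapse is a natural next question.

## Appendix A. Mathematical Background

The recursion (2) implies that $tS_t$ is nondecreasing and that

$$Q_{t+1}(u)=Q_t(u)+(X_{t+1}-u)(X_{t+1}-u)^\top,\tag{6}$$

$$tS_t\preceq Q_t(v)\preceq2Q_t(u)+2t(u-v)(u-v)^\top.\tag{7}$$

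If $s<t$ and $\bar X$ is the mean of $X_{s+1},\dots,X_t$, then

$$tS_t=sS_s+\sum_{s<i\le t}(X_i-\bar X)(X_i-\bar X)^\top+\frac{s(t-s)}t(\bar X-M_s)(\bar X-M_s)^\top.\tag{8}$$

Consider finitely many adapted events with one-step conditional probabilities $g_t$. Then

$$\mathbb P(\text{some occurs})\le\mathbb E\sum g_t,\qquad\mathbb P\Big(\text{none occurs},\ \sum g_t\ge s\Big)\le e^{-s}.\tag{9}$$

The second bound follows from the supermartingale given by $(1-g)e^g\le1$.

Finally, suppose a stationary reversible chain has law $\nu$ and Dirichlet form $\mathcal D(\varphi)\ge\delta\operatorname{Var}_\nu\varphi$. By the spectral theorem, the average of $\varphi$ over $b$ steps has variance at most $2\operatorname{Var}_\nu\varphi/(\delta b)$.

## Appendix B. Technical Proofs

Within stage $j$, we declare failure if $\|Z_{t+1}\|>B$ at any step. This has probability at most $CN'e^{-B^2/4}=\mathcal O(1/B)$. Bounds on step lengths refer to times before such a failure. Write $q_\Sigma$ for the density of $\mathcal N(0,\theta^2\Sigma)$.

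### B.1 Proof of Lemma 3

By (3), points of $W_{j+1}$ satisfy $|x_i-p_i|\le B^2/2$ for $i<d$. They also satisfy $|x_d-p_d|\le4B^2A^{-2}\le a/4$, because $\gamma\le14/25$. We have $p_d=-D-a$, while all pieces of stage $j$ lie in $\{x_d\ge-D-a/4\}$. The inclusion $V_{j+1}\subset V_j$ follows in the same way. This gives parts 1 and 2.

Part 3 follows from $H_{j+1}/H_j=A^{22-d}$, from $N'=A^9N$, and from the Jacobian $8^{1-d}A^{-2}$ of (3).

The map (3) shifts coordinates cyclically. Each singular value in part 4 is therefore a product of the factors $A_i^{-2}$ for $i$ in one residue class modulo $d$, and of factors $1/8$ for the other $i$. Its binary logarithm is $-100j^2+\mathcal O(j)$, whereas $\log_2N_j=450dj^2+\mathcal O(j)$. ∎

### B.2 Proof of Lemma 4

Suppose the chain has stayed in $P$ up to a time $t\le NB$. By (6), $Q_t(0)\preceq2NA^{-9/2}I$, so

$$A^{-13}I\preceq\Sigma_t\preceq3BA^{-9/2}I .$$

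The proposed step has length at most $CB^{3/2}A^{-9/4}<A^{-2}/2$, so the proposal lies in $T$. It lies in $P$ with probability at most $A^{\mathcal O(1)}\operatorname{vol}(P)$, which is negligible. A proposal in $T\setminus P$ is accepted with probability $1/N$.

Each step therefore leaves $P$ with probability at least $1/(2N)$. The probability of remaining until time $NB$ is at most $e^{-B/4}$. One more application of (6) bounds $Q_{\tau_1}(0)$. ∎

### B.3 Proof of Lemma 5

Put $L_1\doteq N/(A^2B)$ and $L_2\doteq NB/A^2$. Let $\nu$ be the density on $G$ proportional to $A^{d+1}$ on $T$ and to $1$ elsewhere. Its normalizing constant lies in $[1,C]$, so $\nu\ge c$ on $G$.

From time $\tau_1$, run an auxiliary AM chain $X^\circ$ with target $\nu$, using the same history and randomness. For $\tau_1\le t\le\tau_1+L_2$, equation (6) and monotonicity give

$$Q_t^\circ(0)\preceq CL_2I,\qquad A^{-13}I\preceq\Sigma_t^\circ\preceq CB^2A^{-2}I.\tag{10}$$

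Its steps have length at most $CB^2/A=o(D)$. By Lemma 3, its proposals miss the dock and all other stages. Hence the two chains agree until a proposal falls in $P$ or in a room. The original chain accepts such a proposal.

**Averaging.** Let $g(x,\Sigma)$ be bounded by $A^{\mathcal O(1)}$ and $A^{\mathcal O(1)}$-Lipschitz in $\Sigma$ on the range (10). We claim that, for deterministic $L\le L_2$,

$$\mathbb E\left|\frac1N\sum_{t=\tau_1}^{\tau_1+L-1}\Big(g(X_t^\circ,\Sigma_t^\circ)-\int g(x,\Sigma_t^\circ)\nu(x)\,dx\Big)\right|\quad\text{is negligible.}\tag{11}$$

First fix $\Sigma$. Divide $G$ into $A^{\mathcal O(1)}$ congruent boxes of diameter at most $A^{-7}/2$. For $x,y$ in equal or adjacent boxes, $q_\Sigma(y-x)\ge c$. The Dirichlet form

$$\mathcal D(\varphi)=\frac12\iint q_\Sigma(y-x)\min\{\nu(x),\nu(y)\}(\varphi(x)-\varphi(y))^2\,dx\,dy$$

therefore dominates a constant multiple of the integral of $(\varphi(x)-\varphi(y))^2$ over these pairs. Join any two boxes by a path of adjacent boxes, and insert an independent uniform point in each. Cauchy–Schwarz and $\nu\le A^{d+1}$ give $\operatorname{Var}_\nu\varphi\le A^{\mathcal O(1)}\mathcal D(\varphi)$.

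From any point of $G$, the expected time to the first accepted move is at most $A^{\mathcal O(1)}$. The resulting point has density at most $A^{\mathcal O(1)}$ relative to $\nu$. By Appendix A, the average of $g(\cdot,\Sigma)$ over $b$ steps of the fixed-$\Sigma$ chain has expected absolute error at most $A^{\mathcal O(1)}b^{-1/2}$, from every start.

Now take $b=\lceil N^{1/(60d)}\rceil$. Within a block of $b$ steps, $\Sigma_t^\circ$ varies by at most $CbB/N+N^{-1/(20d)}$. On the range (10), the proposal law is $A^{\mathcal O(1)}$-Lipschitz in $\Sigma$ in total variation. Thus the block can be coupled to the chain with frozen covariance, with negligible failure probability. Summing over blocks proves (11); the last incomplete block is negligible.

**Hitting a room.** Apply (11) to $g(x,\Sigma)=N\int_Fq_\Sigma(y-x)\,dy$, where $F$ is $P$ or the union of the rooms. This is allowed because $N\operatorname{vol}(F)\le A^2$. The $\nu$-average of $g/N$ is $\int_F\nu*q_\Sigma$.

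The rooms are at distance at least $1/4$ from $T$ and from $\partial G$. By (10) and Gaussian tails, $c\le\nu*q_\Sigma\le C$ on them. Over $L$ steps, the conditional probabilities of proposing a room therefore sum to $\asymp LA^2/N$, up to an error with negligible expected absolute value. On $P$ we have $\nu*q_\Sigma\le A^{d+1}$, so the corresponding sum is at most $L/N$, up to such an error.

By (9), with probability $1-\mathcal O(1/B)$, no room is proposed in the first $L_1$ steps, some room is proposed within $L_2$ steps, and $P$ is not proposed within $L_2$ steps.

**Moments.** Apply (11) to the coordinate functions and their products. With high probability, the sample covariance of the first $L_1$ states after $\tau_1$ is $\operatorname{Cov}(\nu)+o(1)\succeq cI$. Equation (8) gives the first bound in (4), and (6) gives the second. Finally, $\|M_{\tau_1}\|^2\le3BA^{-9/2}$ and $\|M_{\tau_2}-M_{\tau_1}\|\le CL_2/\tau_1$, which give the third. ∎

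### B.4 Proof of Lemma 6

Let $\tau_3$ and $\tau_4$ be the arrival times in $K$ and $P'$, and put $N_*\doteq\lceil NA^{2\gamma}/B\rceil$. Declare failure at any move between pieces other than $R_z\to K$ and $K\to P'$. Also declare failure when either deadline $\tau_3\le3\tau_2$ or $\tau_4\le2N_*$ is missed. Note that $3\tau_2\le6NB\le N_*$ and $2N_*\le n_{j+1}$. All bounds below are for $\tau_2\le t\le n_{j+1}$, before failure.

**The shape of the covariance.** Define the transverse map $\Pi x\doteq(x_i-2z_ix_d)_{i<d}$. Then $\Pi z=0$, and

$$(\Pi o)_1\ge\frac1{AB},\qquad(\Pi p)_1-(\Pi o)_1\ge a,\qquad\|\Pi o\|+\|\Pi p\|\le\frac C{AB}.\tag{12}$$

Let $u_t\in\{z,o,p\}$ be the center of the current piece. We claim that

$$\Pi Q_t(u_t)\Pi^\top\preceq CNBA^{-2}I,\qquad Q_t(u_t)\preceq CNB\,I.\tag{13}$$

Start from (4) and use (7) to change the center three times. The change from $0$ to $z$ adds $\mathcal O(NB)$ overall and nothing transversally. The change from $z$ to $o$ adds $\mathcal O(NB)$ overall and $\mathcal O(N/(A^2B))$ transversally. The change from $o$ to $p$ adds $\mathcal O(N_*a^2)=\mathcal O(N/(A^2B))$. By (6), time spent inside the pieces adds $N$ times a negligible quantity. This proves (13).

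Together with (4), this gives

$$\frac{cN}{A^2Bt}I\preceq\Sigma_t\preceq\frac{CNB}tI,\qquad\Pi\Sigma_t\Pi^\top\preceq\frac{CNB}{A^2t}I.\tag{14}$$

In particular,

$$\|\Pi(Y_{t+1}-X_t)\|\le CA^{-1}B^{3/2}(N/t)^{1/2}=o(D).\tag{15}$$

**Unreachable pieces.** All states since time $n_j$ lie in $V_j$, so (6) also gives $\Sigma_t\preceq CI$. Proposals therefore lie in $W_j$ and miss all earlier stages.

Every other room has $\|\Pi x\|\ge D/2$. Every later piece other than $P',T',G'$ lies in $V_{j+1}\cap\{|x_d'|\ge D'/2\}$. On this set, (3) gives

$$|(\Pi x)_1-(\Pi p)_1|\ge D'/16-4A^{-2}\ge cD .$$

By (12) and (15), none of these pieces is proposed.

**Unlikely moves.** After time $NB^6$, the chain is in $K\cup P'$, and its transverse steps are $o(1/(AB))$. Since $|(\Pi x)_1|\le CA^{-2}$ on $P\cup T\cup R_z$, these pieces are then unreachable. After time $NA^{2\gamma}B^4$, transverse steps are $o(a)$, so $K$ is unreachable from $P'$.

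The lower bound in (14) shows that the expected number of proposals in a set of volume $v$, up to time $sN$, is at most

$$CvNA^dB^{d/2}s^{(d+2)/2}.$$

This is at most $CvNA^dB^{4d}$ for $s=B^6$, and at most $CvNA^{d+14}B^{4d}$ for $s=A^{2\gamma}B^4$. Multiplying by acceptance probabilities gives the following bounds. The last column omits a common factor $CB^{11d}=CA^{0.11}$.

| Move | $s$ | Order of $v$ | Acceptance at most | Probability bound |
|---|---|---|---|---|
| any $\to P$ | $B^6$ | $A^{-d-1}/N$ | $1$ | $A^{-1}$ |
| any $\to T$ | $B^6$ | $A^{-2d}$ | $A^{d-1}/N$ | $A^{-1}$ |
| $K$ or $P'\to R_z$ | $B^6$ | $A^{3-d}B^{7(d-1)}/N$ | $A^{-4}$ | $A^{-1}$ |
| $R_z\to P'$ | $B^6$ | $A^{-d-12}/N$ | $1$ | $A^{-12}$ |
| $R_z\to T'$ | $B^6$ | $A^{-2d-2}$ | $A^{12}/N$ | $A^{10-d}$ |
| $K\to T'$ | $A^{2\gamma}B^4$ | $A^{-2d-2}$ | $A^8/N$ | $A^{20-d}$ |
| $P'\to K$ | $A^{2\gamma}B^4$ | $A^{2-d}/N$ | $A^{-17}$ | $A^{-1}$ |

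For the remaining unwanted moves, we multiply the number of steps by the acceptance probability. Moves into $G$ or $G'$ have total probability at most

$$\frac{6NB}{A^2N}+\frac{2N_*}{A^6N}+\frac{N'}{A^{23}N}=\mathcal O(1/A).$$

The move $P'\to T'$ has probability at most $n_{j+1}/N'=1/B'$. Thus all unwanted moves together have probability $\mathcal O(1/B)$.

**The first deadline.** Suppose the chain is still in $R_z$ at $t\in[2\tau_2,3\tau_2)$. By (8) and (4), $\Sigma_t\succeq ww^\top/9$ for a vector $w$ with $\|w-z\|\le CB^2/A^2$. By (14), also $\Sigma_t\succeq c(AB)^{-2}I$. Since

$$o-z=-(1+2D)z+(\Pi o,0),$$

every displacement from $R_z$ to $K$ equals $-(1+2D)w+\mathcal O(1/(AB))$. It therefore has bounded $\Sigma_t^{-1}$-norm.

The map $x\mapsto(\Pi x,x_d)$ has determinant one, so

$$\det\Sigma_t\le\det(\Pi\Sigma_t\Pi^\top)\,(\Sigma_t)_{dd}\le C(B/A)^{2(d-1)}.$$

Each step thus enters $K$ with probability at least $c\operatorname{vol}(K)(A/B)^{d-1}=cAB^{1-d}/N$. There are at least $N/B$ such steps. The deadline is missed with probability at most $\exp(-cAB^{-d})$.

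**The second deadline.** Suppose the chain is still in $K$ at $t\in[N_*,2N_*)$. By (14), $\Sigma_t\succeq ca^2I$, so displacements from $K$ to $P'$ have bounded $\Sigma_t^{-1}$-norm. The same determinant inequality gives $\det\Sigma_t\le Ca^{2(d-1)}A^{-2\gamma}B^{2d}$. Over these steps, the conditional probabilities of entering $P'$ sum to at least

$$cN_*\frac{A^{-d-12}}N\,a^{1-d}A^\gamma B^{-d}\ge cA^{\gamma(d+2)-13}B^{-d-1}=cAB^{-d-1}.$$

By (9), this deadline is also met with high probability.

**The next entry event.** Without failure, $X_{n_{j+1}}\in P'$. Passing to frame $j+1$ multiplies lengths by a factor between $8$ and $A^2$. In that frame, (4) and (13) give

$$n_{j+1}S_{n_{j+1}}\succeq cN'A^{-11}B^{-1}I\succeq N'(A')^{-12}I,$$

$$Q_{n_{j+1}}(0)\preceq CN'A^{-5}B\,I\preceq N'(A')^{-9/2}I.$$

Hence $\mathcal E_{j+1}$ holds. ∎

### B.5 Proof of Lemma 7

In frame $j$, convolve $f_j$ with a smooth nonnegative mollifier of radius $N_j^{-3/2}$. The result $\tilde f_j$ agrees with $f_j$ outside $U_j$. By part 4 of Lemma 3, its $C^m$ norm in the original coordinates is at most $CH_jN_j^{2m}\le CN_j^{-1/9}$. Thus $\sum_j\tilde f_j$ converges in $C^m$.

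Next choose a $C^m$ function $\beta\ge0$, positive exactly on the punctured open unit ball, such that

$$\beta\le\ell_k/N_{k+1}^2\quad\text{on }W_k,\qquad k\ge j_0.$$

To construct it, take countably many smooth bumps whose supports are compact subsets of the punctured ball and whose positivity sets cover it. Each support meets only finitely many $W_k$, so a sum with sufficiently small positive coefficients works. Set $\pi\propto\beta+\sum_j\tilde f_j$.

From time $n_j$, run the chains for $f$ and $\pi$ with the same randomness. Consider the $f$-chain as long as its stages succeed. During stage $k$, the event $\mathcal E_k$ gives $\Sigma_t\succeq A_k^{-21}I$ in frame $k$, and hence in every frame $i\ge k$.

The set $U_i$ is covered by $A_i^{\mathcal O(1)}$ slabs of width $2N_i^{-3/2}$. The probability of proposing a point of $U_i$ during stages $j,\dots,i$ is therefore at most $N_{i+1}A_i^{\mathcal O(1)}N_i^{-3/2}=\mathcal O(2^{-i})$. During a successful stage $k>i$, proposals lie in $W_k$, which misses $U_i$.

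Outside these boundary layers, the unnormalized targets differ only by $\beta$. During a successful stage $k$, we have $f(X_t)\ge\ell_k$. The two acceptance probabilities then differ by at most $2/N_{k+1}^2$ at each of at most $N_{k+1}$ steps.

Combining these bounds with (5), the chains agree forever and every stage succeeds with probability at least $1-C2^{-j}$. On this event, $X_t\in V_k$ throughout stage $k$, so $X_t\to0$. ∎

### B.6 Proof of Lemma 8

Work in frame $j$. By Lemma 3, the fixed initial condition satisfies $\|Q_{n_0}(0)\|\le N^{4/(9d)+o(1)}$.

Choose $d+1$ small open balls in $G$ such that any selection of one point from each has sample covariance at least $cI$. Require the chain to cycle through these balls $NA^{-8}$ times, and then to stay in the interior of $P\setminus U_j$ until time $n_j$. This finite itinerary has positive probability, because the Metropolis transition density is positive between points where $\pi>0$.

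On this event, (6) and (8) give

$$cNA^{-8}I\preceq n_jS_{n_j}\preceq Q_{n_j}(0)\preceq CNA^{-8}I,$$

which implies $\mathcal E_j$. ∎

### B.7 Proof of Theorem 2

With $E_n=0$, the algorithm is affinely equivariant, and the constants in our probability bounds do not depend on $j_0$. Choose $j=j_0$ large. Place the target so that, in frame $j_0$, we have $X_1=M_1=0$ and $S_1=NA^{-8}I$. Choose $\beta\le\ell_{j_0}/N_{j_0+1}^2$ everywhere.

Consider first the target $f$. While the chain stays in $P$ and $t\le N/B$,

$$NA^{-8}I\preceq tS_t\preceq Q_t(0)\preceq2NA^{-8}I.$$

Moves into $T$ or $G$ are accepted with probability at most $1/N$ each, so their total probability is at most $1/B$.

Every other piece is at distance at least $D/3$ from $P$, and is therefore reachable only for $t\le NA^{-6}$. At these times the proposal density is at most $CA^d$. In frame $j_0$, the integral of $f/\ell_{j_0}$ is $\mathcal O(A^4)$, since the first stage has mass $\asymp A^4$ and the stage masses decrease at least geometrically. The probability of moving to one of these pieces is thus at most

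$$NA^{-6}\cdot CA^d\cdot\frac{A^4}{A^{d+1}N}=CA^{-3}.$$

Hence $\mathcal E_{j_0}$ holds with probability $1-\mathcal O(2^{-j_0})$. The coupling in Appendix B.5 also covers these initial steps, since $\Sigma_t\succeq A^{-8}I$ and $\beta$ is uniformly small. Collapse therefore has probability at least $1-C2^{-j_0}$, which exceeds $1-\eta$ for large $j_0$. ∎
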